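\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\wt}{\widetilde}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bom}{\boldsymbol{\omega}}

\title{Interlacing Suffices:\\ A Short Proof of the Random Feature Guarantee\\ for Differential Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The FINC method of Zhang, Jalali, Li, and Farnia compares two generative models through the spectrum of a difference of kernel covariance matrices. Their main theorem shows that random Fourier features approximately preserve the eigenvalues and eigenvectors of this difference. Its proof symmetrizes a non-Hermitian matrix with square roots, and then relies on the H\"older continuity of the matrix square root and on the Hoffman--Wielandt theorem. We prove the guarantee, with the same constants, without any of these steps. By Cauchy interlacing, appending features moves every eigenvalue away from zero. After appending features until the exact and approximate Gram matrices agree, we can therefore bound the total eigenvalue error by expanding a trace. The argument also controls the squared eigenvalues in $\ell_1$, which is a stronger conclusion.
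\end{abstract}

\section{Introduction}

Differential clustering looks for the sample types that one generative model produces more often than another. The spectral approach of \cite{ken} reads these types from the leading eigenvectors of a difference of two kernel covariance matrices. To make the approach scale, Zhang, Jalali, Li, and Farnia \cite{finc} replace the kernel features by random Fourier features \cite{rr}, obtaining the \emph{Fourier-based Identification of Novel Clusters (FINC)} method. Their Theorem~1 says that for $N$ samples, $\mathcal{O}(\epsilon^{-4}\log N)$ random frequencies give accuracy $\epsilon$.

The probabilistic part of this theorem is routine: the random Gram matrix $\wt K$ is close to the exact Gram matrix $K$. The difficulty is that the relevant eigenvalues are those of the non-symmetric matrices $DK$ and $D\wt K$, where $D$ is a diagonal matrix of signs. The proof in \cite{finc} handles this in four steps. It replaces $DK$ by $\sqrt K D\sqrt K$, invokes the operator inequality $\Vert\sqrt A-\sqrt B\Vert_2\le\Vert A-B\Vert_2^{1/2}$, telescopes the triple products using two different norms, and applies the Hoffman--Wielandt theorem \cite{hw}.

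In this work, we replace the four steps by a monotonicity argument. If $K\preceq L$, then each eigenvalue of $DK$ lies between zero and the corresponding eigenvalue of $DL$. All squared eigenvalues thus move in the same direction, and their total movement equals $\Tr\bigl((DL)^2\bigr)-\Tr\bigl((DK)^2\bigr)$. It remains to choose one $L$ slightly above both $K$ and $\wt K$. No norm perturbation theorem is used, for eigenvalues or for matrix functions. Our contributions are:
\begin{itemize}[leftmargin=*]
\item Proving both the eigenvalue and the eigenvector guarantee of FINC, with interlacing as the only eigenvalue inequality,
\item Obtaining from the same lines an $\ell_1$ bound on the squared eigenvalues,
\item Correcting two misstatements in the printed theorem, with an example showing that both corrections are needed.
\end{itemize}

\section{Related Work}

\textbf{Spectral guarantees for random Fourier features.} The closest work is \cite{finc}. Our concentration step and our passage from eigenvalues to eigenvectors follow that paper in substance; what we replace is the perturbation analysis between them. For a single covariance matrix the kernel matrix is symmetric, and \cite{fkea} applies an eigenvalue perturbation bound to it directly. More recently, \cite[Theorem~1]{promptsplit} states an $\mathcal{O}(r^{-1/2})$ eigenvalue bound, with $r$ random features, for a prompt-conditioned version of $DK$. That statement contains no eigenvector bound. We have not checked its proof, and we neither use nor reprove its rate. Section~\ref{sec:sharp} shows that such a rate cannot be deduced from a bound on $\Vert K-\wt K\Vert_F$ alone, and that the Hoffman--Wielandt inequality fails for the pair $DK,D\wt K$.

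\textbf{Eigenvalue perturbation by monotonicity.} The square-root argument also appears in Bhatia and Jain's perturbation bound for symplectic eigenvalues \cite{bj}. Our model is instead the classical proof of the trace-norm bound for eigenvalues of Hermitian matrices, which compares two matrices with a common upper bound and takes traces. See \cite{garcia} for an exposition, and Li and Mathias \cite{lm} for a related splitting proof of Lidskii's theorem. The monotonicity we use is also classical, being a form of Ostrowski's quantitative law of inertia \cite{ostrowski}. Our observation is that the two combine for the indefinite product $DK$, once the trace is replaced by the trace of the square.

\section{Preliminaries}

\subsection{Kernel Covariance Matrices and Random Fourier Features}

Let $k(\bx,\bx')=\kappa(\bx-\bx')$ be a shift-invariant kernel with $\kappa(\mathbf 0)=1$ and feature map $\phi$. Its Fourier transform $\widehat\kappa$ is a probability distribution satisfying $k(\bx,\bx')=\mathbb{E}_{\bom\sim\widehat\kappa}\cos\bigl(\bom^\top(\bx-\bx')\bigr)$. Frequencies $\bom_1,\ldots,\bom_r$ define the feature map
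\[
\wt\phi_r(\bx)=\frac1{\sqrt r}\bigl[\cos(\bom_\ell^\top\bx),\,\sin(\bom_\ell^\top\bx)\bigr]_{\ell=1}^r,
\qquad\text{so that}\qquad
\wt\phi_r(\bx)^\top\wt\phi_r(\bx')=\frac1r\sum_{\ell=1}^r\cos\bigl(\bom_\ell^\top(\bx-\bx')\bigr).
\]
Fix test samples $\bx_1,\ldots,\bx_n$, reference samples $\by_1,\ldots,\by_m$, and a threshold $\rho\ge1$. Put $N=m+n$ and $s=1+\rho$. List the samples as $\bz_1,\ldots,\bz_N$, with weight $w_j=1/n$ for a test sample and $w_j=-\rho/m$ for a reference sample. The matrices denoted $\Lambda_{\mathbf X|\rho\mathbf Y}$ and $\wt\Lambda_{\mathbf X|\rho\mathbf Y}$ in \cite{finc} are
\[
\Lambda=\sum_{j=1}^N w_j\,\phi(\bz_j)\phi(\bz_j)^\top=\Phi D\Phi^\top,
\qquad
\wt\Lambda=\sum_{j=1}^N w_j\,\wt\phi_r(\bz_j)\wt\phi_r(\bz_j)^\top=\wt\Phi D\wt\Phi^\top .
\]
Here $D=\mathrm{diag}(\mathrm{sign}\,w_j)$, and the columns of $\Phi$ and $\wt\Phi$ are $\sqrt{|w_j|}\,\phi(\bz_j)$ and $\sqrt{|w_j|}\,\wt\phi_r(\bz_j)$. Working in the span of the $\phi(\bz_j)$, we may treat $\Phi$ as a finite matrix. The Gram matrices $K=\Phi^\top\Phi$ and $\wt K=\wt\Phi^\top\wt\Phi$ are positive semidefinite (PSD), and both have trace $\sum_j|w_j|=s$.

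\subsection{Standard Facts and Eigenvalue Lists}

We use three textbook facts. The first two can be found in \cite{hj}, and the third is from \cite{hoeffding}.
\begin{itemize}[leftmargin=*]
\item \emph{Products.} $AB$ and $BA$ have the same non-zero eigenvalues, with multiplicity.
\item \emph{Interlacing.} The $i$th largest eigenvalue of a real symmetric matrix is at least the $i$th largest eigenvalue of any principal submatrix of size at least $i$.
\item \emph{Hoeffding's inequality.} An average of $r$ independent $[-1,1]$-valued variables differs from its mean by more than $t$ with probability at most $2e^{-rt^2/2}$.
\end{itemize}
Let $A=F^\top F$ be an $N\times N$ PSD matrix. By the first fact, the spectrum of $DA$ consists of the non-zero eigenvalues of the symmetric matrix $FDF^\top$, padded with zeros to length $N$. We sort it as $\lambda_1(DA)\ge\cdots\ge\lambda_N(DA)$. In particular,
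\[
\lambda_i:=\lambda_i(DK)\qquad\text{and}\qquad\wt\lambda_i:=\lambda_i(D\wt K)
\]
are the sorted, zero-padded eigenvalues of $\Lambda$ and $\wt\Lambda$.

\section{An Interlacing-based Guarantee for the Identification of Novel Clusters}

The perturbation analysis consists of the following deterministic inequality.

\begin{proposition}\label{prop}
Let $K,\wt K$ be any $N\times N$ PSD matrices of trace $s$. Then $\lambda_i=\lambda_i(DK)$ and $\wt\lambda_i=\lambda_i(D\wt K)$ satisfy $\lambda_i\wt\lambda_i\ge0$ for every $i$, and
\[
\sum_{i=1}^N\bigl(\wt\lambda_i-\lambda_i\bigr)^2\;\le\;\sum_{i=1}^N\bigl|\wt\lambda_i^2-\lambda_i^2\bigr|\;\le\;4s\,\bigl\Vert K-\wt K\bigr\Vert_F .
\]
\end{proposition}

Together with Hoeffding's inequality, it yields the FINC guarantee. Both proofs are given in full in Appendix~\ref{app}.

\begin{theorem}[{\cite[Theorem 1]{finc}}]\label{thm}
Draw $\bom_1,\ldots,\bom_r$ independently from $\widehat\kappa$, fix $0<\delta<1$, and set
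\[
\epsilon=\bigl(2(1+\rho)\bigr)^{3/2}\sqrt[4]{\frac{\log((m+n)/\delta)}{r}} .
\]
To a unit eigenvector $\wt\bv_i$ of $\wt\Lambda$ with eigenvalue $\wt\lambda_i$, associate the proxy eigenvector
\begin{equation}\label{eq:proxy}
\bv_i=\sum_{j=1}^N w_j\bigl(\wt\bv_i^\top\wt\phi_r(\bz_j)\bigr)\phi(\bz_j).
\end{equation}
With probability at least $1-\delta$, the following hold simultaneously for all $i$ and all such $\wt\bv_i$:
\[
\sum_{j=1}^{N}\bigl(\wt\lambda_j-\lambda_j\bigr)^2\le\epsilon^2,
\qquad
\bigl\Vert\Lambda\bv_i-\lambda_i\bv_i\bigr\Vert_2\le2(1+\rho)\,\epsilon .
\]
\end{theorem}

On the same event, the proof gives more:
\begin{equation}\label{eq:extra}
\sum_{i=1}^N|\lambda_i|\,\bigl|\wt\lambda_i-\lambda_i\bigr|\;\le\;\sum_{i=1}^N\bigl|\wt\lambda_i^2-\lambda_i^2\bigr|\;\le\;8(1+\rho)^2\sqrt{\frac{\log((m+n)/\delta)}{r}} .
\end{equation}
Thus the eigenvalues bounded away from zero, which mark the dominant clusters, are recovered at rate $r^{-1/2}$.

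\medskip
\noindent\textbf{Relation to the printed statement.} The hypotheses, probability, and constants of Theorem~\ref{thm} are those of \cite{finc}. At two points the statement printed there differs from its own proof, and we follow the proof. Section~\ref{sec:literal} shows that the literal wording is false at both points.
\begin{enumerate}[leftmargin=*]
\item The printed statement pairs the top $r'=\min\{2r,N\}$ eigenvalues of $\Lambda$ and $\wt\Lambda$ without mentioning padding. Its proof compares the spectra of two $N\times N$ matrices, which are our padded lists. We bound all $N$ terms, and hence the first $r'$. Padding does not change the index of any positive eigenvalue, and these are the ones FINC outputs.
\item The printed proxy eigenvector omits the weights $w_j$ in \eqref{eq:proxy}. The proof in \cite{finc} uses $\Phi\ba$, where $\ba$ is a unit eigenvector of $D\wt K$. Our argument covers that vector as well as \eqref{eq:proxy}.
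\end{enumerate}

\section{Examples}

The two examples below explain the form of the statements. The proofs do not depend on them.

\subsection{Sharpness of the Perturbation Bound}\label{sec:sharp}

Take $D=\mathrm{diag}(1,-1)$, $K=\bigl[\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\bigr]$, and $\wt K=\bigl[\begin{smallmatrix}1&1-\tau\\1-\tau&1\end{smallmatrix}\bigr]$ with $0<\tau<1$. Both eigenvalues of $DK$ are zero, and those of $D\wt K$ are $\pm\sqrt{2\tau-\tau^2}$. Hence $\sum_i(\wt\lambda_i-\lambda_i)^2=4\tau-2\tau^2$, while $\Vert DK-D\wt K\Vert_F=\Vert K-\wt K\Vert_F=\sqrt2\,\tau$. Letting $\tau\to0$ shows that the first power of the norm in Proposition~\ref{prop} cannot be replaced by a higher one.

\subsection{Necessity of Padding and Weights}\label{sec:literal}

Take a Gaussian kernel, $\rho=1$, and $n=m=2r$. Let all test samples equal $\bx$ and all reference samples equal $\by\ne\bx$. Write $k(\bx,\by)=\sin2\theta$ with $0<\theta<\pi/4$. In suitable orthonormal coordinates, $\phi(\bx)=(\cos\theta,\sin\theta)$ and $\phi(\by)=(\sin\theta,\cos\theta)$. Then $\Lambda=\mathrm{diag}(\cos2\theta,-\cos2\theta)$ on their span, and $\Lambda$ vanishes on its complement. The same description holds for $\wt\Lambda$ with an angle $\wt\theta$. As $r\to\infty$ with $\delta$ fixed, $\wt\theta\to\theta$ almost surely and $\epsilon\to0$.

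Here $r'=2r$. Without padding, the $r'$th largest eigenvalue of $\wt\Lambda$ is $-\cos2\wt\theta$, while that of $\Lambda$ is $0$, so the error does not tend to zero. Without the weights, $\bv_1=\pm n\bigl(\cos(\theta-\wt\theta),\sin(\theta+\wt\theta)\bigr)$, and its residual $2n\cos(2\theta)\,|\sin(\theta+\wt\theta)|$ diverges.

\section{Conclusion}

We derived the FINC guarantee from interlacing, one trace expansion, and the scalar Hoeffding inequality. The deterministic step uses nothing about Fourier features. It therefore applies to any normalized feature approximation of a covariance difference whose Gram matrix is accurate in Frobenius norm.

\appendix
\section{Proofs}\label{app}

Throughout, write $E=K-\wt K$ and $\eta=\Vert E\Vert_F$. The Frobenius norm of a PSD matrix is at most its trace, so $\eta\le2s$ and $\Vert K+\wt K\Vert_F\le 2s$.

\subsection{Proof of Proposition~\ref{prop}}

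We first show that
\begin{equation}\label{eq:mono}
0\preceq A\preceq L\quad\Longrightarrow\quad\lambda_i(DA)\text{ lies between }0\text{ and }\lambda_i(DL)\text{ for every }i.
\end{equation}
Write $A=F^\top F$ and $L-A=R^\top R$, and append the rows of $R$ to $F$ to get $G=\bigl[\begin{smallmatrix}F\\R\end{smallmatrix}\bigr]$. Then $L=G^\top G$, and $FDF^\top$ is a principal submatrix of $GDG^\top$. If $\lambda_i(DA)>0$, interlacing gives $\lambda_i(DL)\ge\lambda_i(DA)$, since padding does not change the indices of positive eigenvalues. If $\lambda_i(DA)<0$, apply the same argument to $-D$, which negates and reverses both lists. If $\lambda_i(DA)=0$, there is nothing to prove.

Now let $|E|$ be obtained from $E$ by replacing its eigenvalues with their absolute values, so that $|E|\succeq\pm E$ and $\Vert\,|E|\,\Vert_F=\eta$. With $S=K+\wt K$, the matrix
\[
L=\tfrac12\bigl(S+|E|\bigr)\qquad\text{dominates both}\qquad K=\tfrac12(S+E)\quad\text{and}\quad\wt K=\tfrac12(S-E).
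\]
By \eqref{eq:mono}, both $\lambda_i$ and $\wt\lambda_i$ lie between $0$ and $\mu_i:=\lambda_i(DL)$. Hence $\lambda_i\wt\lambda_i\ge0$, which gives $(\wt\lambda_i-\lambda_i)^2\le|\wt\lambda_i^2-\lambda_i^2|$. Moreover,
\begin{align*}
\sum_i\bigl|\wt\lambda_i^2-\lambda_i^2\bigr|
\;&\stackrel{(a)}{\le}\;\sum_i\bigl(\mu_i^2-\lambda_i^2\bigr)+\sum_i\bigl(\mu_i^2-\wt\lambda_i^2\bigr)\\
&=\;2\,\Tr\bigl((DL)^2\bigr)-\Tr\bigl((DK)^2\bigr)-\Tr\bigl((D\wt K)^2\bigr)\\
&\stackrel{(b)}{=}\;\Tr\bigl(DSD|E|\bigr)+\tfrac12\Tr\bigl((D|E|)^2\bigr)-\tfrac12\Tr\bigl((DE)^2\bigr)\\
&\stackrel{(c)}{\le}\;2s\eta+\eta^2\;\le\;4s\eta .
\end{align*}
Step (a) is the triangle inequality through $\mu_i^2$, which is at least $\lambda_i^2$ and $\wt\lambda_i^2$. Step (b) substitutes the formulas for $L,K,\wt K$ and expands. Step (c) is the Cauchy--Schwarz inequality $|\Tr(DADB)|\le\Vert A\Vert_F\Vert B\Vert_F$. \qed

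\subsection{Proof of Theorem~\ref{thm}}

Put $t=2\sqrt{\log(N/\delta)/r}$, so that $\epsilon^2=4s^3t$. For $j<l$, Hoeffding's inequality shows that $\wt\phi_r(\bz_j)^\top\wt\phi_r(\bz_l)$ differs from $k(\bz_j,\bz_l)$ by more than $t$ with probability at most $2\delta^2/N^2$. There are fewer than $N^2/2$ such pairs, and there is no error for $j=l$. So with probability at least $1-\delta$,
\[
\eta^2\le t^2\sum_{j,l}|w_j|\,|w_l|=s^2t^2,\qquad\text{and therefore}\qquad 4s\eta\le4s^2t\le\epsilon^2 .
\]
On this event, Proposition~\ref{prop} gives the eigenvalue bound and \eqref{eq:extra}. We also have $\eta\le\epsilon$, because $\eta^2\le2s\eta$.

For the eigenvectors, put $\ba=D\wt\Phi^\top\wt\bv_i$. Then
\begin{equation}\label{eq:a}
\bv_i=\Phi\ba,\qquad D\wt K\ba=\wt\lambda_i\ba,\qquad\Vert\ba\Vert_2\le\sqrt s ,
\end{equation}
since $D\wt K\ba=D\wt\Phi^\top\wt\Lambda\wt\bv_i$ and $\Vert\wt\Phi\Vert_F=\sqrt s$. Using $\Lambda\Phi=\Phi DK$ and $\Vert\Phi\Vert_F=\sqrt s$, we conclude that
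\[
\bigl\Vert\Lambda\bv_i-\lambda_i\bv_i\bigr\Vert_2
=\bigl\Vert\Phi\bigl(DE\ba+(\wt\lambda_i-\lambda_i)\ba\bigr)\bigr\Vert_2
\le s\,(\eta+\epsilon)\le2(1+\rho)\,\epsilon .
\]
Only \eqref{eq:a} was used, so the bound also holds for $\bv_i=\Phi\ba$ with $\ba$ any unit eigenvector of $D\wt K$ for $\wt\lambda_i$. \qed

\end{document}
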